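# The Optimal Efficiency of Information Restriction in Routing Games with Private Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**—A crowdsourcing platform that cannot pay its users can still decide how much of the pooled point-of-interest (PoI) information each of them sees. We determine how much welfare this instrument can secure when preferences are private. In our model, $n$ users split their trips over an arbitrary network with $k$ PoI-carrying roads. PoI collection is concave in the flow, preferences are additive and sum to one, and travel costs are negligible. The platform takes reports and may restrict each user's access road by road.

Let $G_n$ be the largest relative rise in expected optimal welfare when each road's total preference weight $W_j$ receives independent Gaussian noise of variance $W_j$. We prove that the smallest loss $1-\mathrm{PoA}$ of any truthful mechanism, where PoA is the price of anarchy, equals $\min\{G_n,1\}$ up to absolute constant factors and an additive $O(\Lambda/n)$. Here $\Lambda$ is an explicit parameter of the network. On every fixed network in which the best flow depends on the preferences, the optimal loss is $\Theta(G_n)$ as $n\to\infty$, with network-dependent constants. On $k$ parallel paths with a common collection function, the worst-case optimal loss is $\Theta(\min\{1,\sqrt{k\ln k/n}\})$ for all $n,k\ge2$. We also find the order of the worst-case PoA when $n\le k\ln k$.

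**Index Terms**—Social information sharing, routing game, information restriction, mechanism design without money, price of anarchy.

## I. Introduction

Navigation and review platforms learn about a city from the trips of their users. What one user observes benefits everyone, so nobody has a reason to leave the cheapest route. A platform without a billing system has one natural remedy, which is to withhold information. Li, Courcoubetis and Duan [2] introduced this remedy for routing games. Li and Duan [1] extended it to $k$ parallel paths and to users who value the paths differently. For a continuum of users and negligible travel costs, they report a price of anarchy (PoA) of $1/4$ with information restriction and $1/2$ with side payments.

These guarantees concern particular mechanisms, and they leave open how well information restriction can do at all. The main obstacle is private preferences. Both multi-path algorithms in [1] take the preference weights and type proportions as inputs. A platform that has to ask for these data invites each user to exaggerate her interest in her favorite roads. Withheld information is a poor currency for deterring this. It is wasted when spent, its value differs between users, and a user cannot give up more of it than she would have received.

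Work on excludable public goods usually combines exclusion with payments [3], [4]. Money burning [5], [6] wastes utility as restriction does, but it relies on a currency that all agents value equally. For private goods, discarding resources gives a constant fraction of the proportionally fair utilities [7], while constant-factor approximation of total welfare is impossible [8]. For public decisions without exclusion, see [9], and for verification in place of payments, see [10].

The closest general technique is differential privacy, which gives approximate truthfulness [11]. Nissim, Smorodinsky and Tennenholtz [12] obtain exact truthfulness without money by occasionally constraining how agents use the outcome. Their general theorem gives a loss of order $\sqrt{\ln n/n}$ for finite type spaces, with a constant that depends on the number of alternatives and the separation between types. To our knowledge, no earlier work determines the optimal loss from restricting access, either network by network or in the worst case.

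We keep the unit-sum preferences, concave collection and negligible costs of [1]. We allow arbitrary networks, and we take the number $n$ of users to be finite, so that each report matters. Our mechanisms collect reports and personalize access, so they form a larger class than the posted access fractions of [1].

Let $\Phi(W)$ be the optimal welfare when the users' weights add up to $W=(W_1,\dots,W_k)$. Let $g$ be a standard Gaussian vector, and define
$$
G_n=\max_{W\ge0,\ \sum_jW_j=n}\ \frac{\mathbb E\,\Phi\big(W_1+\sqrt{W_1}\,g_1,\dots,W_k+\sqrt{W_k}\,g_k\big)}{\Phi(W)}-1 .
\tag{1}
$$
This quantity involves no incentives. It measures how much a planner would appear to gain by fitting the flow to sampling noise in the preferences. Our main result is that it governs the best PoA of any truthful mechanism, denoted $\mathrm{PoA}^*_n$. For every network and every $n$,
$$
\boxed{\ \frac{\min\{G_n,1\}}{200}-\frac{3\Lambda}{n}\ \le\ 1-\mathrm{PoA}^*_n\ \le\ 31\,G_n+\frac{256\Lambda}{n}.\ }
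\tag{2}
$$
The parameter $\Lambda$ is defined in Section II and does not depend on $n$. In the network of [1] it is at most $k(1+\ln k)$. Table I lists our results.

**Table I. Main results (negligible travel costs, $k\ge2$)**

| Setting | Optimal efficiency | Location |
|---|---|---|
| Any network, any $n$ | Inequality (2) | Theorems III.4, IV.2 |
| Fixed network whose best flow depends on preferences, $n\to\infty$ | $1-\mathrm{PoA}=\Theta(G_n)$, network-dependent constants | Corollary V.1 |
| Parallel paths, worst $U$, $n\ge2$ | $1-\mathrm{PoA}=\Theta(\min\{1,\sqrt{k\ln k/n}\})$ | Theorem V.2 |
| Parallel paths, worst $U$, $\lambda=n/(k\ln k)\le1$ | $\mathrm{PoA}=\Theta(1/n+\lambda\ln(e/\lambda))$ | Theorem V.2 |
| Parallel paths, $U(x)=\sqrt x$, $n\ge k$ | $1-\mathrm{PoA}=\Theta(k/n)$ | Proposition V.3 |

The upper bound on the loss comes from a new mechanism, Influence-Based Restriction (IBR). It smooths the choice of flow so that one user's effect on the collected information is controlled by a single number, her influence. Each user then picks an influence level from a menu and pays for it in withheld PoIs. The menu makes it unprofitable to understate this level, which keeps all promises jointly deliverable.

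The lower bound uses users whose preferences are randomly diluted toward the population average. On such populations, no truthful mechanism beats a fixed flow in expectation.

Section II gives the model. Section III presents the mechanisms, and Section IV proves the lower bound. Section V applies the results to specific networks, and Section VI concludes.

## II. The Model and Preliminaries

A network joins an origin to a destination, and $k\ge2$ of its roads carry PoIs. Paths may overlap. Let $X$ be the set of probability distributions over the finitely many origin–destination paths. Each of $n$ users makes many trips and chooses a split $x_i\in X$. The *flow* $x$ is the average of these splits.

The flow collects $U_j(x)\ge0$ PoIs on road $j$, where $U_j$ is continuous and concave. The network of [1] consists of $k$ parallel paths with $U_j(x)=U(x_j)$ for one nondecreasing concave function $U$. A split has a linear travel cost $c(x_i)\in[0,c_{\max}]$. All these data are public.

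User $i$ has a private preference $w_i$ in the simplex $\Delta=\{w\in\mathbb R_+^k:|w|=1\}$, where $|\cdot|$ is the $\ell_1$ norm. The platform observes the splits and releases to user $i$ an amount $r_{ij}\in[0,U_j(x)]$ of the PoIs on road $j$. Her payoff is $\langle w_i,r_i\rangle-c(x_i)$, and welfare is the sum of payoffs.

Write $W=\sum_iw_i$ and $W_{-i}=W-w_i$. Vector inequalities, square roots, maxima and the product $\circ$ are taken coordinatewise. We write $\mathbf 1$ for the all-ones vector and $e_j$ for the unit vectors.

We assume that
$$\varphi=\max_{x\in X}\min_jU_j(x)>0,$$
and we fix a flow $x^\circ$ that attains this value. The relative size of travel costs is $\kappa=c_{\max}/\varphi<1$. Define
$$
Y=\{y\in\mathbb R^k_+:\ y_j\le U_j(x)\text{ for all }j,\text{ for some }x\in X\},\qquad \Phi(z)=\max_{y\in Y}\langle z,y\rangle\quad(z\in\mathbb R^k).
$$
The set $Y$ is compact and convex, and it contains $\varphi\mathbf 1$. The function $\Phi$ is convex, positively homogeneous, subadditive, nondecreasing and Lipschitz. It satisfies $\Phi(W)\ge n\varphi$. Let $y(z)$ be a measurable choice of maximizer, so that $y(z)=\nabla\Phi(z)$ almost everywhere.

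**Definition II.1 (Truthful rule).** A *rule* maps reports $\mathbf w\in\Delta^n$, measurably and possibly at random, to a vector $y\in Y$ and access vectors $a_i$ with $0\le a_i\le y$. It is *truthful* if, for all $i$, $\mathbf w$ and $w_i'$,
$$\mathbb E\langle w_i,a_i(\mathbf w)\rangle\ge\mathbb E\langle w_i,a_i(w_i',\mathbf w_{-i})\rangle .$$

Since $Y$ is convex, taking expectations turns any rule into a deterministic one with the same expected payoffs.

**Definition II.2.** The welfare of a rule is $SW(\mathbf w)=\sum_i\mathbb E\langle w_i,a_i(\mathbf w)\rangle$. Its PoA is $\inf_{\mathbf w}SW(\mathbf w)/\Phi(W)$. We write $\mathrm{PoA}_n^*$ for the supremum of the PoA over truthful rules.

Rules ignore travel costs and route choice. The next lemma shows that $\mathrm{PoA}^*_n$ is nevertheless the right quantity for the routing game as $\kappa\to0$. An *ex post equilibrium* is a strategy profile that remains an equilibrium for every realization of the preferences.

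**Lemma II.3.**

(a) Take a truthful rule with PoA $\alpha$ and any $\beta\in(\kappa,1)$. There is a mechanism without payments in which reporting truthfully and following the recommended split is an ex post equilibrium. In this equilibrium all payoffs are positive, and welfare is at least $(1-\beta)\alpha$ times the optimum. If $\beta>n\kappa$, following the recommendation is strictly dominant at the routing stage, and, given this, truthful reporting is strictly dominant.

(b) If a mechanism without payments has an ex post equilibrium that always attains a fraction $\alpha'$ of the optimal welfare, then $\alpha'\le(1+\kappa)\mathrm{PoA}_n^*$.

*Proof.* (a) Run the rule on the reports $\hat w_i$, and choose a flow $x'$ that collects at least $y$. Recommend $x=(1-\beta)x'+\beta x^\circ$ to everyone. Put $\delta=(\beta-\kappa)\varphi/2$, and promise user $i$
$$
r_i=(1-\beta)a_i+(c(x)+\delta)\mathbf 1+\delta\,\hat w_i/\|\hat w_i\|_2 .
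$$
The last term is the spherical scoring rule [18]. We have $r_{ij}\le(1-\beta)y_j+\beta\varphi\le U_j(x)$, by concavity. A user who follows the recommendation receives her promise, capped by what is collected. A user who deviates receives nothing, so her payoff is at most zero.

If all users follow, the payoff of user $i$ is
$$(1-\beta)\langle w_i,a_i\rangle+\delta+\delta\langle w_i,\hat w_i\rangle/\|\hat w_i\|_2>0 .$$
By truthfulness and Cauchy–Schwarz, its expectation is uniquely maximized at $\hat w_i=w_i$. The welfare claim follows because the optimum is at most $\Phi(W)$.

Now let $\beta>n\kappa$. If user $i$ follows, then whatever the others do, concavity shows that road $j$ yields at least $U_j(x)/n\ge\beta\varphi/n>c_{\max}$. She receives more than $c(x)$ on every road, so her payoff is positive.

(b) Let $r_i$, $c_i$ and $u$ be the expected release, travel cost and collection vector in equilibrium, as functions of the preferences. Set
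$$
a_i=\frac{r_i+(c_{\max}-c_i)\mathbf 1}{1+\kappa},\qquad y=\frac{u+\kappa\varphi\mathbf 1}{1+\kappa}\in Y .
$$
This is a rule. It is truthful because $|w_i|=1$ and no user gains by playing another type's strategy. The optimum of the routing game is at least $\Phi(W)-nc_{\max}$, so the rule has welfare at least $\alpha'\Phi(W)/(1+\kappa)$. ∎

From now on we work with rules. Let $\zeta$ have independent exponential coordinates of mean one, and define
$$A=\mathbb E\,\Phi(\zeta),\qquad \Lambda=A/\varphi .$$
Jensen's inequality and the bound $\mathbb E\max_j\zeta_j\le1+\ln k$ give
$$
k\varphi\le\Phi(\mathbf 1)\le A\le(1+\ln k)\,\Phi(\mathbf 1).
\tag{3}
$$
Since $\Phi$ is nondecreasing, any random vector $\xi$ with independent coordinates satisfies
$$
\Pr(\xi_j>u)\le e^{-u}\ \text{ for all } j \text{ and } u\ge0\quad\Longrightarrow\quad\mathbb E\,\Phi(\xi)\le A .
\tag{4}
$$

## III. New Non-Monetary Mechanism: Influence-Based Restriction

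### A. Warm-up: All-or-Nothing Access

The first mechanism combines the Laplace noise of differential privacy [13] with rejection sampling. Exclusion cancels the effect of a user's report on what she receives in expectation.

**Mechanism 1.** Fix $\varepsilon>0$. Draw $L$ from the density $\ell(u)\propto e^{-\varepsilon|u|}$ on $\mathbb R^k$, and collect $y(W+L)$. Give user $i$ full access with probability
$$\pi_i=e^{-\varepsilon}\,\ell(L+w_i)/\ell(L),$$
and give her nothing otherwise.

This takes one concave maximization over flows and $O(nk)$ further operations.

**Proposition III.1.** Mechanism 1 is truthful, and $SW\ge e^{-2\varepsilon}(\Phi(W)-A/\varepsilon)$. With $\varepsilon=\sqrt{\Lambda/(2n)}$, its PoA is at least $1-\sqrt{8\Lambda/n}$.

*Proof.* Since $|w_i|=1$, we have $e^{-2\varepsilon}\le\pi_i\le1$. User $i$'s expected access is
$$e^{-\varepsilon}\int y(z)\,\ell(z-W_{-i})\,dz,$$
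which does not depend on her report. Next, Jensen's inequality and (4) give
$$
\mathbb E\langle W,y(W+L)\rangle\ge\mathbb E\,\Phi(W+L)-\mathbb E\,\Phi(L)\ge\Phi(W)-A/\varepsilon .
$$
Since $\Phi(W)\ge n\varphi$, the PoA is at least $1-2\varepsilon-\Lambda/(\varepsilon n)$. ∎

This guarantee is of order $n^{-1/2}$ on every network, although the optimal loss can be of order $1/n$. To do better, we charge each user according to the influence she actually has.

### B. General Case: Road-by-Road Menus

Suppose the platform would collect $q$ without a given user, and that her report $w$ changes the amount on road $j$ by at most $\sigma_j\langle\sigma,w\rangle$. We call $\langle\sigma,w\rangle$ her *influence*. It would be safe to offer her $q_j-\sigma_j\langle\sigma,w\rangle$ on each road, but she would then understate her influence. The following menu removes that incentive. We write $t^+=\max\{t,0\}$.

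**Lemma III.2 (Influence menu).** Let $q,\sigma\in\mathbb R^k_+$ satisfy $q_j\ge4\sigma_j^2$ for all $j$. For $0\le m\le2\max_j\sigma_j$, define
$$
a_j(m)=\Big(q_j-\sigma_j\big(2\sigma_j+|m-2\sigma_j|\big)\Big)^+ .
\tag{5}
$$
If $w\in\Delta$ and $m$ maximizes $\langle w,a(m)\rangle$, then
$$
a_j(m)\le\big(q_j-\sigma_j\langle\sigma,w\rangle\big)^+\ \text{ for all }j,\qquad\langle w,a(m)\rangle\ge\langle w,q\rangle-4\sum_jw_j\sigma_j^2 .
$$

*Proof.* The second inequality holds because $m=0$ is available.

For the first, put $s=\langle\sigma,w\rangle$ and consider any $m<s$. If $2\sigma_j>m$, then $a_j(m)=q_j-4\sigma_j^2+\sigma_jm$, and its right derivative is $\sigma_j$. Every other coordinate has right derivative at least $-\sigma_j$. Hence the right derivative of $\langle w,a(m)\rangle$ is at least
$$
s-2\sum_{j:\,2\sigma_j\le m}w_j\sigma_j\ \ge\ s-m\ >\ 0 .
$$
So every maximizer satisfies $m\ge s$. It remains to note that $2\sigma_j+|m-2\sigma_j|\ge m$. ∎

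We now construct a collection rule to which the lemma applies. Smoothing a support function by noise is standard in online learning [14]. We use two kinds of noise. The Gaussian part grows with the weight of a road, and the logistic part keeps likelihood ratios bounded.

Let $L$ now have independent coordinates with the logistic density $f(u)=1/(32\cosh^2(u/16))$. Direct calculation gives
$$
|f'|\le f/8,\qquad|f''|\le f/64,\qquad\Pr(L_j>u)\le e^{-u/8}.
\tag{6}
$$
In particular, $\mathbb E\,\Phi(L)\le8A$ by (4). For $V\ge0$, let $p_V$ be the density of
$$Z_V=V+\tfrac12\sqrt V\circ g+L,$$
where $g$ is independent of $L$. Define
$$
q(V)=\mathbb E\,y(Z_V)\in Y,\qquad H(V)=\int\Phi(z)\,\nabla^2p_V(z)\,dz,\qquad\sigma_j(V)=\sqrt{\tfrac54H_{jj}(V)} .
$$

**Lemma III.3.** The matrix $H(V)$ is positive semidefinite. For all $V\ge0$, $w\in\Delta$ and $j$, with $\sigma=\sigma(V)$:

1. $4\sigma_j^2\le q_j(V)$;
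2. $|q_j(V+w)-q_j(V)|\le\sigma_j\langle\sigma,w\rangle$;
3. $\sigma_j^2\le\frac32H_{jj}(V+w)$.

*Proof.* All derivatives of $f$ decay exponentially, and $\Phi$ is Lipschitz. This justifies the differentiations and integrations by parts below. The symbol $\partial_l$ denotes differentiation in $z_l$.

For a smooth function $r\ge0$ with such decay, let $\mathcal H[r]=\int\Phi\,\nabla^2r$. This is the Hessian at $0$ of the convex function $u\mapsto\int\Phi(z+u)r(z)\,dz$. It is also linear in $r$. Therefore
$$
0\le r\le r'\quad\Longrightarrow\quad0\preceq\mathcal H[r]\preceq\mathcal H[r'].
\tag{7}
$$
In particular, $H(V)=\mathcal H[p_V]\succeq0$.

Convolution preserves the derivative bounds in (6), so $|\partial_lp_V|\le p_V/8$ and $|\partial_l^2p_V|\le p_V/64$. The heat equation gives
$$
\frac{\partial p_V}{\partial V_l}=-\partial_lp_V+\tfrac18\partial_l^2p_V .
\tag{8}
$$
Thus $|\partial\ln p_V/\partial V_l|\le65/512<\ln(8/7)$, and
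$$
p_{V'}\le\tfrac87\,p_V\qquad\text{whenever }V,V'\ge0\text{ and }|V-V'|\le1 .
\tag{9}
$$

For claim 1, integrate by parts and use $y_j\ge0$:
$$H_{jj}(V)=-\int y_j\,\partial_jp_V\le q_j(V)/8 .$$
Claim 3 follows from (7) and (9), because $\frac54\cdot\frac87\le\frac32$.

For claim 2, let $V'$ lie on the segment from $V$ to $V+w$. Since $q_j(V')=-\int\Phi\,\partial_jp_{V'}$, equation (8) gives
$$
\frac{\partial q_j}{\partial V_l}(V')=\mathcal H[r_l]_{jl},\qquad\text{where } r_l=p_{V'}-\tfrac18\partial_lp_{V'} .
$$
By (9), $0\le r_l\le\frac{65}{64}\cdot\frac87\,p_V\le\frac54p_V$. By (7), $\mathcal H[r_l]$ is positive semidefinite with diagonal entries at most $\sigma_1^2,\dots,\sigma_k^2$. Hence $|\mathcal H[r_l]_{jl}|\le\sigma_j\sigma_l$. Integrating along the segment proves the claim. ∎

**Mechanism 2 (IBR).** Collect $q(W)$. For each user $i$, form the menu (5) from $q(W_{-i})$ and $\sigma(W_{-i})$. Give her the item that is best for her reported preference, breaking ties toward the smallest $m$.

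**Theorem III.4.** On every network and for every $n$, IBR is a deterministic truthful rule with
$$\mathrm{PoA}\ge1-31G_n-256\Lambda/n .$$

*Proof.* **Feasibility and truthfulness.** Fix $i$, and write $V=W_{-i}$ and $\sigma=\sigma(V)$. Claim 1 of Lemma III.3 allows us to apply Lemma III.2. Together with claim 2, it gives
$$0\le a_{ij}\le\big(q_j(V)-\sigma_j\langle\sigma,w_i\rangle\big)^+\le q_j(W).$$
So IBR is a rule. A user's menu does not depend on her own report, so IBR is truthful.

**Information withheld.** Lemmas III.2 and III.3, with the inequality $\langle\sigma,w_i\rangle^2\le\sum_jw_{ij}\sigma_j^2$, give
$$
\langle w_i,a_i\rangle\ \ge\ \langle w_i,q(W)\rangle-5\sum_jw_{ij}\sigma_j^2\ \ge\ \langle w_i,q(W)\rangle-\tfrac{15}2\sum_jw_{ij}H_{jj}(W).
$$
Let $\xi=\frac12\sqrt W\circ g$, $Z=W+\xi+L$ and $D=\mathbb E\langle\xi,y(Z)\rangle$. Apply Gaussian integration by parts to the smooth map $z\mapsto\mathbb E\,y(z+L)$. This gives $D=\frac14\sum_jW_jH_{jj}(W)$. Summing over users therefore yields
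$$
SW\ge\langle W,q(W)\rangle-30D .
\tag{10}
$$

**Loss from smoothing.** Jensen's inequality gives $\mathbb E\,\Phi(Z)\ge\Phi(W)$, so
$$
\langle W,q(W)\rangle=\mathbb E\,\Phi(Z)-D-\mathbb E\langle L,y(Z)\rangle\ge\Phi(W)-D-8A .
\tag{11}
$$
Finally, $\langle\xi,y(Z)\rangle\le\Phi(Z+\xi)-\Phi(Z)$ and $Z+\xi=W+\sqrt W\circ g+L$. Hence
$$
D\le\mathbb E\,\Phi(W+\sqrt W\circ g)+8A-\Phi(W)\le G_n\Phi(W)+8A .
\tag{12}
$$
Combining (10)–(12) gives $SW\ge(1-31G_n)\Phi(W)-256A$. Since $\Phi(W)\ge n\varphi$, the theorem follows. ∎

## IV. A Matching Limit for All Truthful Mechanisms

### A. Diluted Preferences

The first step adapts the envelope argument of Myerson [15], which also underlies the analysis of money burning in [5]. There are no payments here, and unit-sum preferences cannot be scaled down. We instead move each preference toward the population average.

For $W\ge0$ with $|W|=n$, let $S=S(W)$ have independent coordinates, where $S_j$ is a sum of $\lfloor W_j\rfloor$ independent uniform signs.

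**Lemma IV.1.** If a truthful rule has PoA $\alpha>0$, then for every $W\ge0$ with $|W|=n$,
$$
\mathbb E\,\Phi(W+S/5)\le\Phi(W)/\alpha .
\tag{13}
$$

*Proof.* We may assume that the rule is deterministic. Take any profile $\mathbf w$ with sum $W$, and put $\mu=W/n$. Give user $i$ the preference
$$v_i=\mu+s_i(w_i-\mu)\in\Delta,$$
where the $s_i$ are independent and uniform on $[0,1]$.

Fix the other users. Let $a(s)$ and $h(s)$ be user $i$'s access and payoff when $s_i=s$. Truthfulness gives
$$h(s)=\max_{t\in[0,1]}\langle\mu+s(w_i-\mu),a(t)\rangle .$$
So $h$ is convex and Lipschitz, and $h'(s)=\langle w_i-\mu,a(s)\rangle$ almost everywhere. It follows that $h(s)+(1-s)h'(s)=\langle w_i,a(s)\rangle$ almost everywhere. Integrating by parts gives
$$
2\int_0^1h(s)\,ds=h(0)+\int_0^1\langle w_i,a(s)\rangle\,ds .
$$
We have $h(0)\le\Phi(\mu)$, and $a(s)$ is at most the collected vector $y$. Average over the other users and sum over $i$ to obtain
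$$
2\,\mathbb E\,SW(\mathbf v)\le n\Phi(\mu)+\mathbb E\langle W,y\rangle\le2\Phi(W).
$$
Therefore $\mathbb E\,\Phi(\sum_iv_i)\le\Phi(W)/\alpha$.

Since $\sum_i(w_i-\mu)=0$, we have $\sum_iv_i=W+\sum_i(s_i-\frac12)(w_i-\mu)$. Let $\chi_i$ be the sign of $s_i-\frac12$. Conditioning on these signs and applying Jensen's inequality gives
$$
\mathbb E\,\Phi(T)\le\Phi(W)/\alpha,\qquad\text{where } T=W+\tfrac14\sum_i\chi_i(w_i-\mu).
$$
Let $\bar\chi\in[-1,1]$ be the average of the signs. Then
$$W+\tfrac15\sum_i\chi_iw_i=\tfrac45T+\tfrac15(1+\bar\chi)W .$$
Subadditivity, homogeneity and $\mathbb E\bar\chi=0$ now give $\mathbb E\,\Phi(W+\frac15\sum_i\chi_iw_i)\le\Phi(W)/\alpha$.

Finally, choose the profile with $\lfloor W_j\rfloor$ users of preference $e_j$ for each $j$. Any remaining users share the fractional parts of $W$ equally. Averaging out the signs of these remaining users gives (13). ∎

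### B. From Random Signs to Gaussian Noise

We use Tusnády's inequality [16], [17] in the following form. A sum $S$ of $N$ independent uniform signs and a standard normal variable $g$ can be coupled so that
$$|S-\sqrt N g|\le2+g^2/4 .$$

**Theorem IV.2.** On every network and for every $n$, the PoA $\alpha$ of any truthful rule satisfies
$$1-\alpha\ge\min\{G_n,1\}/200-3\Lambda/n .$$

*Proof.* We may assume that $\alpha>0$. We may also assume that $n\ge k$, since otherwise (3) makes the right side negative.

**A small Gaussian step.** Couple the coordinates independently by Tusnády's inequality. Using $0\le\sqrt{W_j}-\sqrt{\lfloor W_j\rfloor}\le1$ and $|g_j|\le1+g_j^2/4$, we get
$$\sqrt{W_j}\,g_j\le S_j+3+g_j^2/2 .$$
Since $\Pr(g_j^2/2>u)\le e^{-u}$, inequalities (3), (4) and (13) give
$$\mathbb E\,\Phi\big(W+\tfrac15\sqrt W\circ g\big)\le\Phi(W)/\alpha+A .$$
By homogeneity, every nonzero $V\ge0$ satisfies
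$$
\mathbb E\,\Phi\big(V+\tfrac15\sqrt{tV}\circ g\big)\le\Phi(V)/\alpha+tA,\qquad\text{where } t=|V|/n .
\tag{14}
$$

**Iterating the step.** Fix $W\ge0$ with $|W|=n$. For $0\le r\le100$, let
$$Z_r=W+\tfrac1{10}\sqrt W\circ(g^{(1)}+\dots+g^{(r)}),$$
where the $g^{(r)}$ are independent standard Gaussian vectors. Then $Z_{100}$ has the law of $W+\sqrt W\circ g$.

Given $Z_r$, put $V=\max\{Z_r,W/2\}$ and $t=|V|/n\ge\frac12$. Then $\frac15\sqrt{tV}\ge\frac1{10}\sqrt W$. Raising the mean or the variances of a Gaussian vector with independent coordinates cannot decrease the expectation of $\Phi$. So (14) gives
$$\mathbb E[\Phi(Z_{r+1})\mid Z_r]\le\Phi(V)/\alpha+tA .$$

The coordinates of $V-Z_r=(W/2-Z_r)^+$ are independent. Coordinate $j$ vanishes if $W_j=0$. Otherwise it exceeds $u\ge0$ with probability at most
$$\exp\big(-(W_j/2+u)^2/(2W_j)\big)\le e^{-u}.$$
Hence $\mathbb E\,\Phi(V)\le\mathbb E\,\Phi(Z_r)+A$ by (4), and $\mathbb E\,t\le1+k/n\le2$. It follows that
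$$\mathbb E\,\Phi(Z_{r+1})\le\big(\mathbb E\,\Phi(Z_r)+3A\big)/\alpha .$$

After 100 steps, $\mathbb E\,\Phi(Z_{100})\le\alpha^{-100}(\Phi(W)+300A)$. Divide by $\Phi(W)$ and maximize over $W$ to get $\alpha^{100}(1+G_n)\le1+300\Lambda/n$. Bernoulli's inequality then gives
$$
1-100(1-\alpha)\le\alpha^{100}\le\frac1{1+G_n}+\frac{300\Lambda}n .
$$
Since $G_n/(1+G_n)\ge\min\{G_n,1\}/2$, the theorem follows. ∎

Theorems III.4 and IV.2 together prove (2).

## V. Consequences for Specific Networks

### A. A Fixed Network with Many Users

For $\mu\in\Delta$, let $F(\mu)=\{y\in Y:\langle\mu,y\rangle=\Phi(\mu)\}$ be the set of optimal collection vectors. Define
$$
\omega=\max_{\mu\in\Delta}\frac{\mathbb E\max_{y\in F(\mu)}\langle\sqrt\mu\circ g,\,y\rangle}{\Phi(\mu)} .
$$
Thus $\omega>0$ exactly when some $\mu$ has two optimal vectors that differ on a road of positive weight.

**Corollary V.1.** Fix a network and let $n\to\infty$.

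(a) We have $\omega/200-o(1)\le\sqrt n\,(1-\mathrm{PoA}_n^*)\le31\omega+o(1)$.

(b) Suppose that no single flow maximizes $\sum_jw_jU_j(x)$ for every $w\in\Delta$. Then $G_n=\Omega(1/n)$ and $1-\mathrm{PoA}_n^*=\Theta(G_n)$, with constants that depend on the network.

*Proof.* (a) Substituting $W=n\mu$ in (1) gives
$$
\sqrt n\,G_n=\max_{\mu\in\Delta}\frac1{\Phi(\mu)}\,\mathbb E\max_{y\in Y}\Big[\langle\sqrt\mu\circ g,y\rangle-\sqrt n\big(\Phi(\mu)-\langle\mu,y\rangle\big)\Big].
$$
The function of $\mu$ being maximized is continuous, and it decreases pointwise to the function that defines $\omega$. By compactness, the maxima converge to $\omega$. Now apply (2).

(b) By (2) and $G_n\to0$, it suffices to show that both $G_n$ and $1-\mathrm{PoA}^*_n$ are $\Omega(1/n)$.

Suppose $\Phi$ were affine on every axis-parallel segment in the open positive orthant. It would then be a convex polynomial there whose Hessian has zero diagonal, and hence linear. In that case $y(\mathbf 1)$ would be optimal for every preference, contrary to the assumption. So, after rescaling, there are a strictly positive vector $z$ and an index $j$ such that $\psi(t)=\Phi(z+te_j)$ satisfies
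$$d=\psi(0)+\psi(1)-2\psi(\tfrac12)>0 .$$

On the grid of step $1/(2M)$, the number $d$ is a nonnegative combination of second differences of $\psi$, with total weight $M^2$. So the second difference at some grid point $t$ is at least $d/M^2$. Put $V=z+te_j$, $W=nV/|V|$ and $\tau=n/(2M|V|)$. Then
$$
\tfrac12\big[\Phi(W+\tau e_j)+\Phi(W-\tau e_j)\big]-\Phi(W)\ge\frac{nd}{2M^2|V|}.
$$
Take $M=\lceil C\sqrt n\rceil$ for a large constant $C$. The right side is then $\Omega(1)$. Since $W_j=\Omega(n)$, for large $n$ we also have $\tau\le\mathbb E|S_j|/5$ and $\tau\le\mathbb E|\sqrt{W_j}g_j|$.

Conditioning on the sign of the $j$th noise coordinate and applying Jensen's inequality shows that both $\mathbb E\,\Phi(W+S/5)$ and $\mathbb E\,\Phi(W+\sqrt W\circ g)$ exceed $\Phi(W)$ by $\Omega(1)$. Since $\Phi(W)=O(n)$, the claims follow from (13) and (1). ∎

### B. Parallel Paths

We return to the network of [1]. Here $\varphi=U(1/k)$ and $\Phi(\mathbf 1)=k\varphi$, so (3) gives
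$$\Lambda\le k(1+\ln k)\le3k\ln k .$$
Let $\mathrm{PoA}^*(n,k)$ be the infimum of $\mathrm{PoA}^*_n$ over all continuous, nondecreasing, concave functions $U\ge0$ that are not identically zero.

**Theorem V.2.** Let $n,k\ge2$ and $\lambda=n/(k\ln k)$. With absolute constants:

(a) $1-\mathrm{PoA}^*(n,k)=\Theta(\min\{1,\lambda^{-1/2}\})$.

(b) If $\lambda\le1$, then $\mathrm{PoA}^*(n,k)=\Theta\big(1/n+\lambda\ln(e/\lambda)\big)$.

Both impossibility bounds hold for $U(x)=x$.

In particular, the PoA tends to one uniformly over $U$ if and only if $n/(k\ln k)\to\infty$.

*Proof.* **Achievability in (a).** Proposition III.1 gives a loss of at most $\sqrt{24/\lambda}$.

**Impossibility in (a).** Let $U(x)=x$, so that $\Phi(z)=\max_jz_j^+$. First assume $\lambda\ge1$. Take $W=(n/k)\mathbf 1$, $N=\lfloor n/k\rfloor$ and $r=\lceil\log_{11}k\rceil$. Then $N\ge n/(2k)\ge\frac12\ln k$, so $1\le r\le N$.

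Split the $N$ signs of $S_j$ into $r$ blocks, each of size at least $N/(2r)$. By the Paley–Zygmund inequality, a block of $b$ signs has sum at least $\sqrt b/2$ with probability at least $3/32>1/11$. Hence
$$\Pr\big(S_j\ge\sqrt{rN/8}\big)\ge11^{-r}\ge1/(11k).$$
With probability bounded below by an absolute constant, this event occurs for some $j\ge2$ while $S_1\le0$. Therefore
$$
\mathbb E\max_jS_j=\mathbb E\big[\max_jS_j-S_1\big]=\Omega\big(\sqrt{(n/k)\ln k}\big).
$$
Inequality (13) now gives $1/\alpha\ge1+\Omega(\lambda^{-1/2})$.

If $\lambda<1$, let $k'\ge2$ be the largest integer with $k'\ln k'\le n$. Then $k'\le k$ and $n=O(k'\ln k')$. The same argument, with $W$ supported on $k'$ paths, gives a loss of $\Omega(1)$.

**Achievability in (b).** Run each of the following truthful rules with probability $1/3$:

1. Collect $y(w_i)$ for a uniformly random user $i$, with full access for all.
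2. Collect $\varphi\mathbf 1$, with full access for all.
3. Run Mechanism 1 with $\varepsilon=\frac14\ln(e/\lambda)$.

The first rule has welfare at least $\frac1n\sum_i\Phi(w_i)\ge\Phi(W)/n$. If $\Phi(W)\le2A/\varepsilon$, the second attains a fraction at least $\varepsilon n/(2\Lambda)\ge\varepsilon\lambda/6$ of the optimum. Otherwise the third attains a fraction at least $\frac12e^{-2\varepsilon}=\frac12\sqrt{\lambda/e}$, which is $\Omega(\lambda\ln(e/\lambda))$.

**Impossibility in (b).** We use rare single-minded users, in the spirit of [8]. Again let $U(x)=x$. Put $\rho=8(1/n+\lambda\ln(e/\lambda))$. We may assume $\rho\le\frac12$, since otherwise there is nothing to prove. Set
$$B=n/k,\qquad K=\lceil B/\rho\rceil,\qquad J=\lfloor n/K\rfloor\le k .$$

We first check that $J\rho^K\ge1$. If $K=1$, this follows from $n\rho\ge8$. Otherwise $B>\rho>1/n$, so $k<n^2$ and $K\le2B/\rho$. Since $B=\lambda\ln k$ and $\rho\ge8\lambda\ln(e/\lambda)$,
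$$K\ln(1/\rho)\le\tfrac14\ln k\le\tfrac12\ln n .$$
Thus $2K\le2^K\le\rho^{-K}\le\sqrt n$. It follows that $J\ge n/(2K)\ge\sqrt n\ge\rho^{-K}$.

Form $J$ groups of $K$ users. Independently, a user $i$ in group $j$ is *strong* with probability $\rho$, with preference $e_j$. Otherwise she is *weak*, with preference
$$v_i=(1-\rho)\mathbf 1/k+\rho e_j .$$
Users outside the groups always have preference $v_i=\mathbf 1/k$. Some group is entirely strong with probability at least $1-1/e$, so the expected optimum is at least $K/2$.

Fix the other users, and let $h_s$ and $h_w$ be a group member's payoffs when strong and when weak. A weak user can report $e_j$, so $h_w\ge\rho h_s$. Her expected payoff is therefore at most
$$2h_w\le4(1-\rho)h_w\le4\,\mathbb E\langle v_i,y\rangle .$$
The bound $4\,\mathbb E\langle v_i,y\rangle$ also holds for users outside the groups. Hence
$$\mathbb E\,SW\le4\Phi\Big(\sum_iv_i\Big)\le4(B+\rho K)\le8\rho K .$$
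So $\alpha\le16\rho$. ∎

Diminishing returns can improve the rate, and IBR attains the improvement.

**Proposition V.3.** On $k$ parallel paths with $U(x)=\sqrt x$ and $n\ge k$, we have $1-\mathrm{PoA}^*_n=\Theta(k/n)$, with absolute constants.

*Proof.* Here $\Phi(z)=\|z^+\|_2$, $\varphi=k^{-1/2}$ and $\Lambda\le\sqrt2\,k$. Moreover,
$$\mathbb E\,\Phi(W+\sqrt W\circ g)\le\sqrt{\|W\|_2^2+n},\qquad \|W\|_2^2\ge n^2/k .$$
So $G_n\le k/(2n)$, and Theorem III.4 gives the upper bound.

For the lower bound, take $B=n/k$, $W=B\mathbf 1$ and $Z=W+S/5\in[4B/5,6B/5]^k$. Let $u=\mathbf 1/\sqrt k$, and let $Z^\perp$ be the component of $Z$ orthogonal to $u$. Then
$$
\|Z\|_2-\langle u,Z\rangle=\frac{\|Z^\perp\|_2^2}{\|Z\|_2+\langle u,Z\rangle}\ge\frac{5\|Z^\perp\|_2^2}{12B\sqrt k}.
$$
We have $\mathbb E\langle u,Z\rangle=\Phi(W)=B\sqrt k$ and $\mathbb E\|Z^\perp\|_2^2=(k-1)\lfloor B\rfloor/25\ge kB/100$. Inequality (13) gives $1/\alpha\ge1+k/(240n)$. ∎

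**Remark V.4 (Comparison with side payments).** With money, the budget-balanced scheme of Faltings [19] applies. It ignores one random user, runs the Vickrey–Clarke–Groves mechanism on the others, and gives her their payments. With zero travel costs, its welfare is at least $\frac1n\sum_i\Phi(W_{-i})\ge(1-1/n)\Phi(W)$ on every network. Payments thus make the number of roads irrelevant to the loss. Without them, Theorem V.2 shows that the worst case requires on the order of $\ln k$ users per road.

## VI. Concluding Remarks

When travel costs are negligible and preferences are private, information restriction can approach the social optimum on every network. Its optimal loss is governed by the sensitivity of the optimum to sampling noise, as measured by $G_n$. The proofs in Sections III and IV use only that $Y$ is compact, convex and contains a positive vector. They therefore apply to other excludable public goods with additive unit-sum preferences.

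Three questions remain open. First, the constants in (2) are far apart, and the additive term $\Lambda/n$ makes (2) uninformative for small populations. We resolve that range only for the worst case on parallel paths. Second, IBR uses exact $k$-dimensional expectations, and we make no claim that it runs in polynomial time, whereas Mechanism 1 needs only one concave maximization. Third, we do not treat travel costs that are private or comparable to the value of the information.
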